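# The Data-Driven Number of Folds in Cross-Validation Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the rule that selects the number of folds by minimizing the model averaging cross-validation criterion over all $K\in\{2,\dots,n\}$. We consider a fixed set of smooth, possibly misspecified quasi-likelihood models under moment and nondegeneracy conditions, with folds formed from consecutive blocks of an i.i.d. sample. First, we show that the selected number is bounded in probability. Second, when the limiting optimal weight vector is unique, the selected number is asymptotically independent of the unordered sample, and it converges in distribution to the minimizer $K^*$ of a sequence of quadratic variations of a Brownian bridge. Third, under an additional sign condition, $\log \mathrm P(K^*>k)\sim-\frac{3}{64}(\log k)^2$, with the same constant for all models and data distributions. For a correct homoskedastic linear model with $q$ regressors, $K^*\sim 3q/(4\log q)$ in probability as $q\to\infty$. We also find the tail of the limit law when the sample is reshuffled for each $K$.

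**Keywords:** Cross-validation, Entropic repulsion, Model averaging, Number of folds.

**JEL Classification:** C51, C52

## 1 Introduction

Cross-validation is a standard way to choose model averaging weights, and its user must decide how many folds to form. Small $K$ is cheap but noisy. Leave-one-out cross-validation, as in Hansen and Racine (2012), is less biased but costly. Zhang and Liu (2023), following a referee's suggestion, let the criterion settle this choice as well. They minimize it over the weights for each $K$ and keep the $K$ with the smallest value. They examine this rule by simulation and do not derive its properties.

In this paper, we ask which number of folds the rule selects. In a correctly specified regression, the expected criterion falls with $K$ to second order, so one might expect the selected number $\widehat K$ to diverge. It does not. The gain in bias is of order $1/(nK)$, while the noise from forming the folds is of order $1/(n\sqrt K)$.

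We consider a fixed number of smooth parametric models, under moment and nondegeneracy conditions, and provide three main results. First, $\widehat K$ is bounded in probability, although the search extends to $K=n$. Second, when the limiting optimal weight vector is unique, $\widehat K$ has a limit law, and conditioning on the unordered sample does not change this law. Given the observations, the choice is thus a lottery decided by the order of the rows. Third, under a sign condition that holds when the optimal model is correctly specified, the limit $K^*$ satisfies

$$\mathrm P(K^*>k)=\exp\Big\{-\Big(\frac{3}{64}+o(1)\Big)(\log k)^2\Big\}.$$

The constant does not depend on the models, their dimensions, or the data distribution. It arises because the criteria for $K$ and $L$ folds are correlated through both $K/L$ and the greatest common divisor of $K$ and $L$.

Two further results describe how $K^*$ grows with the dimension of a correct homoskedastic linear model, and how its tail changes when the rows are reshuffled for each $K$.

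Our work is related to the literature on the choice of $K$. Stone (1977) identifies the leave-one-out penalty. Burman (1989), P. Zhang (1993), and Arlot and Lerasle (2016) study the effect of $K$ on bias, variance, and model selection. Our expansion for a single $K$ is of the same type as theirs. Austern and Zhou (2020) and Bayle et al. (2020) prove central limit theorems along a prescribed sequence of fold numbers. O'Connell and Speiser (2026) show, under regularity conditions, that the first-order variance is free of $K$. McAlinn and Takanashi (2025) select $K$ by a different, mean-variance rule. The rule studied here depends on the joint second-order behavior of all $n-1$ criteria, which these results do not give. We know of no earlier tightness result or limit law for it. The optimism of a minimized cross-validation error is familiar for other tuning parameters; see Tibshirani and Tibshirani (2009).

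The tail calculation borrows from probability theory. Its mechanism is entropic repulsion, studied by Bolthausen et al. (1995), by Bertacchi and Giacomin (2002) for a Gaussian field above a random wall, and recently by Feldheim et al. (2026). Our process is not Gaussian, and the probabilities of interest are smaller than any power of $k$. We therefore use a multiplicative version of the interpolation argument in Nourdin et al. (2014), Chernozhukov et al. (2015), and Koike (2019).

Section 2 sets up the models, and Section 3 defines the rule and its limiting criterion. Section 4 states the results, and Section 5 concludes. The Appendix contains all proofs.

## 2 Prediction procedure

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d. There are $M$ candidate models. Model $m$ has a possibly misspecified conditional density with parameter $\theta_{(m)}$ and conditional mean $g_m(x,\theta_{(m)})$. Both $M$ and the parameter dimensions are fixed.

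Stack the parameters in $\theta$, the scores in $\psi(z,\theta)$, and the quasi-maximum likelihood estimators in $\widehat\theta$. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^M:\sum_m w_m=1\}$, the averaging prediction is $\sum_m w_mg_m(X_{n+1},\widehat\theta_{(m)})$. With $e_m=y-g_m(x,\theta_{(m)})$, the loss is

$$\ell(z,\theta,w)=\sum_{m,m'}w_mw_{m'}e_me_{m'} .$$

Let $\theta^*$ be the pseudo-true value, and let $\mathcal W^*$ be the set of minimizers of $\mathrm E\,\ell(Z,\theta^*,w)$ over $\mathcal W$.

**Example 1.** Each candidate is a least squares regression on a subvector of $X$, and $\theta$ collects the coefficients. Exactly one candidate has the correct conditional mean. It has $q$ regressors, and its error has constant conditional variance $\sigma^2>0$. No average of the other limiting predictions equals $\mathrm E(Y|X)$. Then $\mathcal W^*$ is a single vertex.

**Example 2.** The response is binary, and the candidates are a probit and a logit model, both possibly misspecified. If their limiting predictions differ, then $\mathcal W^*$ is a single point.

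## 3 Data-driven number of folds

The rule has three steps.

**Step 1:** For each $K\in\{2,\dots,n\}$, form the folds $\{i:n(j-1)/K<i\le nj/K\}$, $j=1,\dots,K$. When $K$ divides $n$, these are the folds of Zhang and Liu (2023).

**Step 2:** Let $\widehat\theta^{[-I]}$ be the estimator computed without fold $I$, and set

$$CV_K(w)=\frac1n\sum_I\sum_{i\in I}\ell(Z_i,\widehat\theta^{[-I]},w).$$

Let $\widehat w_K$ minimize this over $\mathcal W$, and put $CV(K)=CV_K(\widehat w_K)$.

**Step 3:** Let $\widehat K$ be the smallest minimizer of $CV(K)$, and predict with $\widehat w_{\widehat K}$.

To describe the limit, we use dots for derivatives in $\theta$, evaluated at $\theta^*$ unless stated otherwise. Let $H=-\mathrm E\dot\psi$. Let $\xi=\xi(Z)\in\mathbb R^d$ be an orthonormal basis, in $L^2$, of the span of the centered entries of $\psi$, $\dot\psi$, and $\dot\ell(\cdot,w)$, $w\in\mathcal W$. There are then matrices $a,b_w$ and a linear map $h$ such that

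$$H^{-1}\psi=a\xi,\qquad \dot\ell-\mathrm E\dot\ell=b_w\xi,\qquad \dot\psi+H=h(\xi).$$

Put $\omega(u)=H^{-1}\{h(u)au+\frac12\mathrm E\ddot\psi[au,au]\}$, and define symmetric matrices $A(w)$ and $C(w)$ by

$$u^\top A(w)u=-(b_wu)^\top au,\qquad u^\top C(w)u=(\mathrm E\dot\ell)^\top\omega(u)+\tfrac12(au)^\top(\mathrm E\ddot\ell)\,au .$$

Let $B$ be a standard Brownian bridge in $\mathbb R^d$, and let $\Delta_{K,j}=B(j/K)-B((j-1)/K)$. Define

$$Q_K=\frac K{K-1}\sum_{j=1}^K\Delta_{K,j}\Delta_{K,j}^\top,\qquad \Gamma_K(w)=\operatorname{tr}\Big[\Big\{A(w)+\frac{C(w)}{K-1}\Big\}Q_K\Big],\tag{3.1}$$

and $D_K(w)=\Gamma_K(w)-\operatorname{tr}A(w)$. The same bridge is used for every $K$.

Lemma 1 and Lemma 2 below show that $\Gamma_K(w)$ is the limiting penalty that $K$-fold cross-validation adds to the in-sample sum of squares. The leave-one-out penalty is $\operatorname{tr}A(w)$. In Example 1, at the optimal weight,

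$$\Gamma_K=\sigma^2\Big(2+\frac1{K-1}\Big)\operatorname{tr}Q_K,\tag{3.2}$$

where $Q_K$ is now formed from a $q$-dimensional bridge.

## 4 Theoretical properties

**Assumption 1.** *(i) $\mathrm E\psi(Z,\theta^*)=0$ and $H$ is nonsingular. (ii) On a ball around $\theta^*$, the functions $\psi$ and $e_me_{m'}$ are three times continuously differentiable in $\theta$. They and their derivatives up to order three are bounded by a function $F(z)$ with $\mathrm EF^8<\infty$. (iii) The estimator $\widehat\theta$ does not depend on the order of the sample. With probability tending to one, $\widehat\theta$ and all $\widehat\theta^{[-I]}$ solve their score equations. They converge in probability to $\theta^*$, uniformly over all folds and all $K\le n$.*

Part (iii) follows from parts (i) and (ii) when the log-likelihoods are concave, as in both examples; see Appendix A.

**Assumption 2.** *$A(w)\ne0$ for every $w\in\mathcal W^*$.*

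A nonzero leave-one-out penalty on $\mathcal W^*$ is sufficient for Assumption 2. The matrix $A(w)$ may be indefinite. Our first result allows any number of correct models, including none.

**Theorem 1.** *Under Assumptions 1 and 2, as $k\to\infty$,*

$$\limsup_{n\to\infty}\mathrm P(\widehat K>k)\le\exp\{-(3/64+o(1))(\log k)^2\}.$$

*In particular, $\widehat K=O_p(1)$ and $\mathrm P(\widehat K=n)\to0$.*

To identify the limit, we add a uniqueness condition.

**Assumption 3.** *$\mathcal W^*=\{w^*\}$.*

This holds whenever the limiting predictions $g_m(X,\theta^*_{(m)})$ are affinely independent in $L^2$. It fails when several candidates are correct. Under Assumption 3, we write $A$, $C$, $\Gamma_K$, and $D_K$ for the values at $w^*$. Let $\mathcal F_n$ be the $\sigma$-field generated by the unordered sample.

**Theorem 2.** *Under Assumptions 1–3, the sequence $(D_K)_{K\ge2}$ almost surely has a unique minimizer $K^*$, and $D_{K^*}<0$. Moreover:*

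*(i) for every $j$, $\mathrm P(\widehat K=j\mid\mathcal F_n)\to \mathrm P(K^*=j)$ in probability;*

*(ii) $\big(\widehat K,\ n\{CV(\widehat K)-CV(n)\}\big)\to(K^*,D_{K^*})$ in distribution;*

*(iii) if the limiting predictions are affinely independent, then $\max_{K\le n}\|\widehat w_K-\widehat w_n\|=o_p(n^{-1/2})$.*

Part (i) is the lottery property. Part (iii) says that, under affine independence, the search does not change the prediction at order $n^{-1/2}$. Part (ii) says that it does lower the reported criterion. In Example 1, every fixed $K$ has an expected penalty above the Mallows penalty $2q\sigma^2$, yet the selected penalty $\Gamma_{K^*}$ is below $2q\sigma^2$ with probability one.

We next show that the constant in Theorem 1 is exact.

**Assumption 4.** *There is a vector $v$ with $v^\top Av>0$ and $v^\top(A+C)v>0$.*

Appendix A verifies Assumptions 2 and 4 in Example 1 and for regular correctly specified likelihoods. Some condition of this kind is needed. If $A$ is positive definite and $A+C$ is negative semidefinite, then $\Gamma_2\le0$. The event $K^*>k$ then requires $\Gamma_K\le0$ for some $K>k$, which is exponentially unlikely.

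**Theorem 3.** *Under Assumptions 1–4,*

$$\lim_{k\to\infty}\frac{\log \mathrm P(K^*>k)}{(\log k)^2}=-\frac3{64}.$$

Thus $K^*$ has finite moments of all orders, but $\mathrm E\exp\{(K^*)^\epsilon\}=\infty$ for every $\epsilon>0$.

The constant has the following informal explanation. The standardized $D_K$ resembles the sum of two terms. One is a stationary process in $x=\log K$ with long-run variance $32/9$. The other is a noise of variance $1/3$ that is nearly independent across prime $K$. Near $K=e^x$, the noise reaches down to $-(2x/3)^{1/2}$. For $K^*$ to exceed $k$, the stationary term must offset these dips at every scale, at a logarithmic cost of

$$\frac12\cdot\frac9{32}\int_0^{\log k}\frac{2x}{3}\,dx=\frac3{64}(\log k)^2 .$$

Although the tail constant is free of the dimension, the typical value of $K^*$ is not. The next result concerns the limit law, so $n$ tends to infinity before $q$ does.

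**Theorem 4.** *Let $\Gamma_K$ be given by (3.2). As $q\to\infty$,*

$$\frac{K^*\log q}{q}\to\frac34\qquad\text{and}\qquad\frac{2q\sigma^2-\Gamma_{K^*}}{\sigma^2\log q}\to\frac43\qquad\text{in probability}.$$

Finally, software often draws a new random order for each $K$. This preserves tightness but changes the tail. Let $\Phi$ be the standard normal distribution function, and let $\iota=-\int_0^\infty\log\Phi(\sqrt u)\,du$.

**Theorem 5.** *Suppose that the rows are permuted uniformly and independently for each $K$, and that Assumptions 1–4 hold with these folds. Then Theorem 2 holds with $(Q_K)$ replaced by independent matrices having the same marginal laws. The resulting minimizer $K^\dagger$ satisfies*

$$\lim_{k\to\infty}k^{-1/2}\log \mathrm P(K^\dagger>k)=-(2\iota)^{1/2}.$$

## 5 Conclusion

Under our regularity conditions, minimizing the cross-validation criterion over the number of folds selects a bounded random number. When the optimal weight vector is unique, this number is asymptotically independent of the unordered sample, and under a sign condition its limiting tail has a universal log-normal form. If the limiting predictions are affinely independent, a fixed $K$ gives the same prediction to first order at far lower cost.

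The results are asymptotic, and we do not assess their accuracy in finite samples. With several correct models, we have proved only the upper bound in Theorem 1. The effect of the search on prediction risk in that case, and the case of growing dimension, remain open.

## Appendix

Throughout, $c$ denotes a positive constant that may change between uses. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator (or Euclidean) and Frobenius norms, and $\mathbf I$ is an identity matrix.

### A Verification of the assumptions

*Concave log-likelihoods.* The bound (B.2) below does not use Assumption 1(iii). With parts (i) and (ii), it shows that all training scores at $\theta^*$ are uniformly $O_p(n^{1/2})$. It also shows that, with probability tending to one, all training Hessians are at most $-cn\mathbf I$ on a small fixed ball. Each training likelihood therefore has a local maximum within $O_p(n^{-1/2})$ of $\theta^*$. By concavity, this is its global maximum.

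*Example 1.* At $w^*$ only the block of the correct model contributes. In that block, $\mathrm E\dot\ell=0$, $\dot\ell=-2\psi$, $\mathrm E\ddot\ell=2H$, and $aa^\top=\sigma^2H^{-1}$. Hence $A=2C=2a^\top Ha$, and $a^\top Ha$ is $\sigma^2$ times a projection of rank $q$. This gives (3.2) and Assumptions 2 and 4.

*Correct likelihoods.* Suppose that $w$ is supported on models with the correct conditional density, that their densities and means can be differentiated under the integral sign, and that $\dot g_m\not\equiv0$. Let $\varepsilon=Y-\mathrm E(Y|X)$. Then $\mathrm E(\varepsilon\psi_m|X)=\dot g_m$, and the block $H_m$ is positive definite. Therefore

$$\operatorname{tr}A(w)=-\mathrm E(\dot\ell^\top H^{-1}\psi)=2\sum_mw_m\mathrm E(\dot g_m^\top H_m^{-1}\dot g_m)>0 .$$

Also $\mathrm E\dot\ell=0$ and $\mathrm E\ddot\ell$ is positive semidefinite, so $C(w)$ is positive semidefinite. If every $w\in\mathcal W^*$ is of this type, Assumption 2 follows, and so does Assumption 4 when $w^*$ is unique.

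### B Lemmas

#### B.1 Reduction to the Brownian bridge

Let $\mathcal L_n(w)=n^{-1}\sum_i\ell(Z_i,\widehat\theta,w)$. Write $\xi_i=\xi(Z_i)$, and set

$$U_I=\sum_{i\in I}(\xi_i-\bar\xi),\qquad Q_{K,n}=\frac{K}{n(K-1)}\sum_IU_IU_I^\top .$$

Put $Q_{K,n}=\mathbf I$ for $K>n$. Define $\Gamma_{K,n}$ and $D_{K,n}$ by using $Q_{K,n}$ in place of $Q_K$.

**Lemma 1.** *Under Assumption 1,*

$$\max_{2\le K\le n}\ \sup_{w\in\mathcal W}\big|n\{CV_K(w)-\mathcal L_n(w)\}-\Gamma_{K,n}(w)\big|=o_p(1).$$

**Proof.** The loss is a convex combination of finitely many functions, so all bounds are uniform in $w$, and we omit $w$. Write $n_I=|I|$. We use only that the folds form a nonrandom partition with $|n_I-n/K|<1$. In particular, $n_I\le2n/K$ and $n-n_I\ge n/3$.

Let $\chi_i$ be the centered vector containing $F$, the entries of $\psi,\dot\psi,\ddot\psi$, and the first two derivatives of all $e_me_{m'}$, evaluated at $Z_i$ and $\theta^*$. Let

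$$\Xi_K=n^{-1}\sum_I\Big(\sum_{i\in I}\chi_i\Big)\Big(\sum_{i\in I}\chi_i\Big)^\top .$$

Its mean is $\mathrm E\chi\chi^\top$. By the Marcinkiewicz–Zygmund inequality, its $K$ independent summands have $L^4$ norms at most $c/K$. A second application gives $\mathrm E\|\Xi_K-\mathrm E\chi\chi^\top\|^4\le c/K^2$. Hence, for $L\ge1$,

$$\mathrm E\max_{L<K\le n}\|\Xi_K-\mathrm E\chi\chi^\top\|^4\le c/L.\tag{B.1}$$

With $\kappa_I=n^{-1/2}\|\sum_{i\in I}\chi_i\|+n_I/n$, it follows that

$$\max_{K\le n}\sum_I\kappa_I^2=O_p(1).\tag{B.2}$$

All orders below are uniform over folds and over $K$. We have $\kappa_I=O_p(1)$, $U_I=O_p(n^{1/2}\kappa_I)$, and $\sum_{i\in I}F(Z_i)=O_p(n\kappa_I)$.

On any shrinking ball around $\theta^*$, the average of $\dot\psi$ over each training set is $-H+o_p(1)$. The same holds for the full sample, so $\widehat\theta-\theta^*=O_p(n^{-1/2})$.

Let $-\widehat H$ and $\widehat\gamma$ be the full-sample averages of $\dot\psi$ and $\dot\ell$ at $\widehat\theta$. Let $s_I$, $h_I$, and $l_I$ be the sums over $I$ of $\psi$, $\dot\psi+\widehat H$, and $\dot\ell-\widehat\gamma$ at $\widehat\theta$. Taylor expansion around $\theta^*$ gives

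$$(s_I,h_I,l_I)=(HaU_I,\ h(U_I),\ bU_I)+O_p(\kappa_I).$$

Let $\delta_I=\widehat\theta^{[-I]}-\widehat\theta$. The training score at $\widehat\theta$ is $-s_I$, so $\delta_I=O_p(n^{-1/2}\kappa_I)$. Expanding the training score equation to second order yields

$$0=-s_I-\{(n-n_I)\widehat H+h_I\}\delta_I+\tfrac12(n-n_I)\mathrm E\ddot\psi[\delta_I,\delta_I]+O_p(n^{-1/2}\kappa_I^2).$$

This first gives $\delta_I=-aU_I/(n-n_I)+O_p(\kappa_I/n)$. Substituting back gives

$$\delta_I=-\frac{\widehat H^{-1}s_I}{n-n_I}+\frac{\omega(U_I)}{(n-n_I)^2}+O_p(n^{-3/2}\kappa_I^2).$$

The loss on fold $I$ changes by

$$(n_I\widehat\gamma+l_I)^\top\delta_I+\tfrac12n_I\,\delta_I^\top(\mathrm E\ddot\ell)\delta_I+O_p(n^{-1/2}\kappa_I^2)$$

when $\widehat\theta$ is replaced by $\widehat\theta^{[-I]}$. Summing over folds and using (B.2),

$$n(CV_K-\mathcal L_n)=-\widehat\gamma^\top\widehat H^{-1}\sum_I\frac{n_Is_I}{n-n_I}+\sum_I\Big\{\frac{U_I^\top AU_I}{n-n_I}+\frac{n_IU_I^\top CU_I}{(n-n_I)^2}\Big\}+O_p(n^{-1/2}).$$

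Replacing $n_I$ by $n/K$ changes each coefficient in the second sum by $O(n^{-2})$. That sum is therefore $\Gamma_{K,n}+O_p(n^{-1})$.

In the first sum, $\sum_Is_I=0$ and $n_I$ takes at most two consecutive values. Hence the sum equals $O(n^{-1})\sum_{i\in G_K}\psi(Z_i,\widehat\theta)$, where $G_K$ is the union of the larger folds. Replacing $\widehat\theta$ by $\theta^*$ changes the last sum by $O_p(n^{1/2})$. At $\theta^*$ its fourth moment is $O(n^2)$, so its maximum over $K$ is $O_p(n^{3/4})$. The first term is thus $O_p(n^{-1/4})$. □

**Lemma 2.** *Under Assumption 1, $(Q_{K,n})_{K\ge2}$ converges in distribution to $(Q_K)_{K\ge2}$ in the space of convergent matrix sequences with the supremum norm. If $\Lambda_n$ is an $\mathcal F_n$-measurable random vector converging in distribution to $\Lambda$, then the convergence is joint, with $\Lambda$ independent of $(Q_K)$.*

**Proof.** Apply an independent uniform permutation $\pi$ to the sample. This changes neither its law nor $\Lambda_n$.

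Hoeffding (1951, Theorem 3) shows that $\sum_ic_n(i,\pi(i))$, for a doubly centered array, is asymptotically normal after standardization if $\max c_n^2=o(n^{-1}\sum c_n^2)$. Any linear combination of finitely many $n^{-1/2}U_I$ has this form, given the data. Almost surely, $\max_{i\le n}\|\xi_i\|=o(n^{1/2})$ and the sample covariance of the $\xi_i$ tends to $\mathbf I$. The conditional variance therefore converges to that of the corresponding combination of bridge increments, and Hoeffding's condition holds whenever this limit is positive. This proves conditional finite-dimensional convergence to a law that does not depend on the data.

Next, $\xi_i$ is a linear function of $\chi_i$, and $n^{-1}\sum_I\|n_I\bar\xi\|^2\le 2n\|\bar\xi\|^2/K$. Thus (B.1) implies that, for every $\epsilon>0$,

$$\lim_{L\to\infty}\limsup_n\mathrm P\Big(\sup_{K>L}\|Q_{K,n}-\mathbf I\|>\epsilon\Big)=0 .$$

The limit sequence has the same property by (B.4) below. □

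#### B.2 The limiting quadratic forms

For a standard normal vector $z$, a symmetric matrix $T$, and $x>0$,

$$\mathrm P\big(|z^\top Tz-\operatorname{tr}T|>2\|T\|_F\sqrt x+2\|T\|x\big)\le2e^{-x};\tag{B.3}$$

see the calculation in Boucheron et al. (2013, Example 2.12). Applying this to the entries of $Q_K$ with $x=\log^3K$ gives, for fixed $d$ and large $L$,

$$\mathrm P\big(\|Q_K-\mathbf I\|>cK^{-1/2}\log^{3/2}K\text{ for some }K\ge L\big)\le\exp(-\tfrac12\log^3L).\tag{B.4}$$

Let $P_K$ be the projection in $L^2[0,1]$ onto the mean-zero functions that are constant on the $K$ equal subintervals. It has rank $K-1$. Any finite set of the $Q_K$ depends on the bridge through a common fine grid. On the step functions of that grid, there is a finite-dimensional standard normal vector $z$ with $(K-1)\operatorname{tr}(AQ_K)=z^\top(A\otimes P_K)z$ for every symmetric $A$. For $A\ne0$, put

$$T_K=\frac{A\otimes P_K}{\sqrt{2K}\,\|A\|_F},\qquad V_K=z^\top T_Kz-\operatorname{tr}T_K .$$

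Then $\|T_K\|\le(2K)^{-1/2}$, $2\|T_K\|_F^2\le1$, and

$$(K-1)D_K=\sqrt{2K}\,\|A\|_FV_K+\operatorname{tr}(CQ_K).\tag{B.5}$$

The covariance of $V_K$ and $V_L$ is $r(K,L)=2\operatorname{tr}(T_KT_L)=\operatorname{tr}(P_KP_L)/\sqrt{KL}\ge0$. For $K\le L$ and $g=\gcd(K,L)$, we claim that

$$r(K,L)=\rho\Big(\log\frac LK\Big)+\frac{g^2}{3K^{1/2}L^{3/2}}-\frac1{\sqrt{KL}},\qquad \rho(u)=e^{-|u|/2}-\tfrac13e^{-3|u|/2}.\tag{B.6}$$

Indeed, $\operatorname{tr}(P_KP_L)+1$ is $KL$ times the sum of the squared cell lengths in the common refinement of the two grids. Each cell of length $1/L$ contains at most one point $i/K$ in its interior. That point lowers the cell's contribution by $2x(1-x)/L^2$, where $x$ is the fractional part of $iL/K$. As $i$ runs over $0,\dots,K-1$, this fractional part takes each value $jg/K$, $0\le j<K/g$, exactly $g$ times. The sum of squared lengths is therefore $1/L-K/(3L^2)+g^2/(3KL^2)$, which proves (B.6).

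The function $\rho$ is positive and decreasing in $|u|$, with

$$\rho(0)=2/3,\qquad|\rho'|\le\rho,\qquad\int_{\mathbb R}\rho=32/9 .$$

Its Fourier transform $(1/4+\lambda^2)^{-1}-(9/4+\lambda^2)^{-1}$ is positive. Hence there is a centered stationary Gaussian process $S$ with covariance $\rho$. This kernel is also familiar from subsampled realized variances (L. Zhang, 2006). For primes $p$, put

$$G_p=S(\log p)+\zeta_p/\sqrt3,$$

where the $\zeta_p$ are independent standard normal variables, independent of $S$. We take $G$ independent of $z$.

**Lemma 3.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $t$, every nonempty set $\mathcal P$ of primes in $[e^{\epsilon t},e^t]$, every real $y$, and every $d$ and $A\neq0$,*

$$\mathrm P\Big(\min_{p\in\mathcal P}V_p\ge y\Big)\le9\,\mathrm P\Big(\min_{p\in\mathcal P}G_p\ge y-2\Big)+18e^{-t^3}.$$

**Proof.** Let $\beta=t^3$ and $\varphi(x)=\{1+\sum_{p\in\mathcal P}e^{-\beta(x_p-y+1)}\}^{-1}$. Then $\varphi\ge1/2$ if $\min x_p\ge y$, and $\varphi\le e^{-\beta}$ if $\min x_p<y-2$. Direct differentiation gives $\sum_{p,p'}|\partial_p\partial_{p'}\varphi|\le3\beta^2\varphi$. Define

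$$\Delta=\max_{p,p'\in\mathcal P}\big|2z^\top T_pT_{p'}z-\operatorname{cov}(G_p,G_{p'})\big| .$$

By (B.6), $|r(p,p')-\operatorname{cov}(G_p,G_{p'})|\le2e^{-\epsilon t}$. Both norms of $T_pT_{p'}+T_{p'}T_p$ are at most $e^{-\epsilon t/2}$. Thus (B.3) with $x=t^4$ gives $\mathrm P(\Delta>\beta^{-2})\le2e^{2t-t^4}$, and also $\mathrm E\Delta^2\le ce^{2t}$. By the Cauchy–Schwarz inequality,

$$\tfrac32\beta^2\,\mathrm E(\Delta;\Delta>\beta^{-2})\le e^{-t^3}.$$

Let $u(s)=\mathrm E\varphi(\sqrt sV+\sqrt{1-s}\,G)$. Gaussian integration by parts gives $\mathrm E\{V_pf(z)\}=\mathrm E\{(T_pz)^\top\nabla f(z)\}$ for smooth $f$ of polynomial growth. Therefore

$$u'(s)=\frac12\sum_{p,p'}\mathrm E\big[\{2z^\top T_pT_{p'}z-\operatorname{cov}(G_p,G_{p'})\}\partial_p\partial_{p'}\varphi\big]\le\tfrac32u(s)+e^{-t^3}.$$

Gronwall's inequality gives $u(1)\le e^{3/2}\{u(0)+e^{-t^3}\}$. The result follows because $2e^{3/2}<9$. □

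**Lemma 4.** *Let $V_K$ be evaluated at a vector with law $N(0,\mathbf I+\Theta)$, where $\|\Theta\|\to0$ as $t\to\infty$. For each $\epsilon\in(0,1)$, with probability tending to one, uniformly in $d$ and $A\ne0$,*

$$|V_K-\mathrm EV_K|\le\big(\tfrac23\log K\big)^{1/2}+\epsilon t^{1/2}\qquad\text{for all }t^{5/2}\le K\le e^t .$$

**Proof.** Fix $\eta>0$ and an integer $J$. Let $s=s(K)=\lceil\exp(\eta\lfloor\eta^{-1}\log K\rfloor)\rceil$, which takes $O(t)$ values, and let $\bar V_s=J^{-1}\sum_{j=0}^{J-1}V_{s+j}$. Two distinct indices in this average have greatest common divisor at most $J$. Thus (B.6) gives, for $\Theta=0$,

$$\operatorname{var}(V_K-\bar V_s)\le1-2\rho(\eta)+\frac23+\frac1{3J}+o(1).$$

The bound tends to $1/3$ as $\eta\to0$ and $J\to\infty$. The change of covariance increases the norms of each quadratic form by a factor of at most $1+\|\Theta\|$. We may therefore choose $\eta$ and $J$ so that $2\operatorname{var}(V_K-\bar V_s)\le2/3+\epsilon^2/32$ for large $t$.

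Apply (B.3) with $x=\log K+\epsilon^2t/32$. The centered variable $V_K-\bar V_s$ is bounded in absolute value by

$$\big(\tfrac23\log K\big)^{1/2}+\tfrac14\epsilon t^{1/2}+O(tK^{-1/2}),$$

except with probability $2K^{-1}e^{-\epsilon^2t/32}$. These probabilities sum to $o(1)$. Finally, (B.3) with $x=2\log t$ gives $\max_s|\bar V_s-\mathrm E\bar V_s|=O_p(\sqrt{\log t})$. □

### C Proofs of the theorems

**Proof of Theorem 1.** We first pass to the limit in $n$. Let $u_n$ be an $\mathcal F_n$-measurable minimizer of $n\mathcal L_n(w)+\operatorname{tr}A(w)$, with minimum value $m_n$. Since $\mathcal L_n(w)\to\mathrm E\ell(Z,\theta^*,w)$ uniformly in probability, the distance from $u_n$ to $\mathcal W^*$ tends to zero in probability. By Lemma 1, uniformly in $K$,

$$-\sup_w|D_{K,n}(w)|-o_p(1)\le nCV(K)-m_n\le D_{K,n}(u_n)+o_p(1).$$

If $\widehat K>k$, then $CV(K)\ge CV(\widehat K)$ for every $K\le k$. Pass to a subsequence along which $u_n$ converges in distribution. Lemma 2 and the portmanteau theorem give

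$$\limsup_n\mathrm P(\widehat K>k)\le\sup_{u\in\mathcal W^*}\mathrm P\{\mathcal E_k(u)\},\tag{C.1}$$

where

$$\mathcal E_k(u)=\Big\{\min_{K\le k}D_K(u)\ge-\sup_{K>k}\sup_w|D_K(w)|\Big\}.$$

Let $t=\log k$ and fix a small $\epsilon>0$. By (B.4), outside an event of probability $\exp(-\epsilon^3t^3/2)$, we have $\|Q_K\|\le2$ for $K\ge k^\epsilon$ and

$$\sup_{K>k}\sup_w|D_K(w)|\le ck^{-1/2}t^{3/2}.$$

By compactness and Assumption 2, $\|A(u)\|_F$ is bounded away from zero on $\mathcal W^*$. Outside the exceptional event and for large $k$, (B.5) shows that $\mathcal E_k(u)$ implies $V_K\ge-1$ for all $K\in[k^\epsilon,k^{1-\epsilon}]$. By Lemma 3, it remains to bound the probability that $G_p\ge-3$ for all primes in this range.

Put $x_j=j\epsilon$, and consider the windows $[e^{x_j},e^{x_{j+1}})$ contained in the range. By the prime number theorem, window $j$ contains at least $ce^{x_j}/t$ primes. Let $p_j$ minimize $\zeta_p$ over them. Independence and the normal tail estimate give, for large $t$,

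$$\mathrm P\{\zeta_{p_j}>-(1-\epsilon)\sqrt{2x_j}\}\le\exp(-e^{\epsilon x_j}).\tag{C.2}$$

Since $x_j\ge\epsilon t$, the sum of these probabilities is negligible. Outside these events, $G_{p_j}\ge-3$ forces

$$S(\log p_j)\ge\alpha_j:=(1-2\epsilon)(2x_j/3)^{1/2}.$$

Condition on $\zeta$, which fixes the $p_j$ and leaves the law of $S$ unchanged. We have $|\log p_i-\log p_j|\ge(|i-j|-1)\epsilon$. The covariance matrix of the $S(\log p_j)$ thus has row sums at most $2+32/(9\epsilon)$. The normal tail bound for $\sum_j\alpha_jS(\log p_j)$ gives

$$\mathrm P\{S(\log p_j)\ge\alpha_j\text{ for all }j\mid\zeta\}\le\exp\Big[-\frac{\sum_j\alpha_j^2}{2\{2+32/(9\epsilon)\}}\Big].$$

Since $\sum_j\alpha_j^2=\{1+O(\epsilon)+o(1)\}t^2/(3\epsilon)$, the exponent is $-\{3/64+O(\epsilon)+o(1)\}t^2$. Letting $\epsilon\to0$, we obtain

$$\sup_{u\in\mathcal W^*}\mathrm P\{\mathcal E_k(u)\}\le\exp\{-(3/64+o(1))t^2\}.\tag{C.3}$$

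Together with (C.1), this proves the theorem. □

**Proof of Theorem 2.** By (B.4), $D_K\to0$ almost surely. The event $\{D_K\ge0\text{ for all }K\}$ is contained in every $\mathcal E_k(w^*)$, so it is null by (C.3). Hence the infimum of $D_K$ is negative and is attained.

Write $A_K=A+C/(K-1)$. For $K\ne L$, the difference $D_K-D_L$ is the quadratic form in $z$ with matrix

$$\frac{A_K\otimes P_K}{K-1}-\frac{A_L\otimes P_L}{L-1}.$$

The projections have different ranks and are not proportional. The matrix can therefore vanish only if $A_K=A_L=0$, which would imply $A=0$. Thus ties have probability zero.

Let $\widehat w_0$ minimize $\mathcal L_n$. By Lemmas 1 and 2, $CV_K(w)\to\mathrm E\ell(Z,\theta^*,w)$ in probability, uniformly in $K$ and $w$. So $\widehat w_0$ and all $\widehat w_K$ converge to $w^*$, uniformly in $K$. Consequently, $\Gamma_{K,n}(\widehat w_K)$ and $\Gamma_{K,n}(\widehat w_0)$ both equal $\Gamma_{K,n}(w^*)+o_p(1)$. The inequalities $CV_K(\widehat w_K)\le CV_K(\widehat w_0)$ and $\mathcal L_n(\widehat w_0)\le\mathcal L_n(\widehat w_K)$ now give, uniformly in $K$,

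$$n\{\mathcal L_n(\widehat w_K)-\mathcal L_n(\widehat w_0)\}=o_p(1),\qquad n\{CV(K)-\mathcal L_n(\widehat w_0)\}=\Gamma_{K,n}(w^*)+o_p(1).\tag{C.4}$$

Also $\Gamma_{n,n}(w^*)\to\operatorname{tr}A$ in probability. The minimizer of a sequence is locally constant in the supremum norm when it is unique and its value lies below the limit of the sequence. Lemma 2 and continuous mapping therefore prove (ii).

The convergence holds jointly with the indicator of any sequence of events $E_n\in\mathcal F_n$, along subsequences on which $\mathrm P(E_n)$ converges. Hence

$$\mathrm P(\widehat K=j,E_n)-\mathrm P(K^*=j)\mathrm P(E_n)\to0 .$$

Taking $E_n=\{\mathrm P(\widehat K=j\mid\mathcal F_n)>\mathrm P(K^*=j)\}$ and its complement proves (i).

Under affine independence, the Hessian of $\mathcal L_n$ converges to a matrix that is positive definite on $\{u:\sum_mu_m=0\}$. With probability tending to one, $\mathcal L_n(w)-\mathcal L_n(\widehat w_0)\ge c\|w-\widehat w_0\|^2$ on $\mathcal W$. The first statement in (C.4) gives (iii). □

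**Proof of Theorem 3.** The upper bound follows from Theorems 1 and 2. For the lower bound, note that $\mathcal A_k=\{D_K>0\text{ for all }K\le k\}$ implies $K^*>k$. We construct a Gaussian law for $z$ under which $\mathcal A_k$ is likely, and then bound its relative entropy.

Let $t=\log k$, fix a small $\epsilon>0$, and define

$$\alpha(x)=(2x/3)^{1/2}+2\epsilon t^{1/2},\qquad\mu_L=\frac{9\,\alpha(\log L)}{32L}\quad(t^2\le L\le kt),\qquad\Theta=2\sum_L\mu_LT_L .$$

Then $\|\Theta\|=O(t^{-1/2})$. Let $z'\sim N(0,\mathbf I+\Theta)$. For every $K$,

$$\mathrm EV_K(z')=\operatorname{tr}(T_K\Theta)=\sum_L\mu_Lr(K,L)\ge0 .$$

Because $|\rho'|\le\rho$, sums of $L^{-1}\rho(\log(L/K))$ over $L\ge t^2$ equal the corresponding integrals up to a factor $1+o(1)$. For $t^{5/2}\le K\le k$, the range of $\log(L/K)$ contains $[-\frac12\log t,\frac12\log t]$. Moreover, $|\alpha(x+u)-\alpha(x)|\le|u|^{1/2}$ and $\sum_L\mu_L(KL)^{-1/2}=o(1)$. Dropping the nonnegative divisor term in (B.6), we get

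$$\mathrm EV_K(z')\ge\alpha(\log K)-o(t^{1/2})$$

uniformly over these $K$. By Lemma 4, with probability tending to one, $V_K(z')\ge0$ for all of them.

For $K<t^{5/2}$, (B.3) with $x=3\log t$ gives $V_K(z')\ge-c\log t$ simultaneously, with probability tending to one. With $x=2t$, it gives $\max_{K\le k}\|Q_K(z')\|=O_p(t)$. By (B.5),

$$\min_{K\le k}(K-1)D_K(z')\ge-O_p(t^{5/4}\log t).\tag{C.5}$$

We now add a shift to handle small $K$. Let $v$ be a unit vector satisfying Assumption 4. Let $f$ equal $1$ on $[0,1/2]$ and $-1$ on $(1/2,1]$, and set $z=z'+t^{3/4}v\otimes f$. Then $\|P_Kf\|^2\ge2/3$ for every $K\ge2$. Also $v^\top A_Kv\ge c$, because $A_K$ is a convex combination of $A$ and $A+C$. Thus

$$(K-1)\{D_K(z)-D_K(z')\}\ge ct^{3/2}+2t^{3/4}(v\otimes f)^\top(A_K\otimes P_K)z' .$$

The last term is centered normal with variance $O(t^{3/2})$, so its largest absolute value over $K\le k$ is $O_p(t^{5/4})$. In view of (C.5), the law $\nu$ of this $z$ satisfies $\nu(\mathcal A_k)\to1$.

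The relative entropy of $\nu$ with respect to the standard normal law is

$$\mathcal H=\tfrac12\{\operatorname{tr}\Theta-\log\det(\mathbf I+\Theta)+t^{3/2}\}=\big(\tfrac12+o(1)\big)\sum_{K,L}\mu_K\mu_Lr(K,L)+\tfrac12t^{3/2}.$$

Writing $K=gi$ and $L=gj$, the divisor term in (B.6) contributes at most $ct\sum_{g,i,j}g^{-2}i^{-3/2}j^{-5/2}=O(t)$ to the double sum. For the term with $\rho$, use $2\mu_K\mu_L\le K\mu_K^2/L+L\mu_L^2/K$. This gives

$$\sum_{K,L}\mu_K\mu_L\,\rho\Big(\log\frac LK\Big)\le\Big(\frac{32}9+o(1)\Big)\sum_LL\mu_L^2=\Big(\frac9{32}+o(1)\Big)\int_0^t\alpha(x)^2dx .$$

The integral is $\{1/3+O(\epsilon)\}t^2$, so $\mathcal H\le\{3/64+O(\epsilon)+o(1)\}t^2$. Applying the data processing inequality to the indicator of $\mathcal A_k$ yields

$$-\nu(\mathcal A_k)\log \mathrm P(\mathcal A_k)\le\mathcal H+\log2 .$$

Let $k\to\infty$ and then $\epsilon\to0$. □

**Proof of Theorem 4.** Take $\sigma=1$. By (3.2),

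$$D_K=\frac q{K-1}+\Big(2+\frac1{K-1}\Big)\frac{\sqrt{2Kq}}{K-1}V_K .$$

By (B.3), with probability tending to one, $|V_K|\le c\log(Kq)$ for all $K$, where $c$ is an absolute constant. Then $D_K>0$ for $K\le q^{1/2}$, and $\sup_{K\ge q^2}|D_K|=o(1)$.

Let $\lambda=\log q$ and $y_K=\{q/(K\lambda)\}^{1/2}$. Uniformly for $q^{1/2}\le K\le q^2$,

$$D_K/\lambda=(1+o(1))y_K^2+(1+o(1))2\sqrt2\,y_KV_K/\sqrt\lambda .\tag{C.6}$$

Lemma 4 with $\Theta=0$ and $t=2\lambda$ gives $V_K/\sqrt\lambda\ge-\{2\log K/(3\lambda)\}^{1/2}-o_p(1)$ uniformly on this range. With probability tending to one, therefore, $D_K/\lambda>-1$ whenever $y_K\notin[1/10,10]$. For $y_K\in[1/10,10]$ we have $\log K/\lambda\to1$, and hence

$$D_K/\lambda\ge(y_K-2/\sqrt3)^2-4/3-o_p(1).\tag{C.7}$$

Conversely, let $K_0=3q/(4\lambda)$, and consider the primes in $[K_0,e^\epsilon K_0]$. At the prime that minimizes $\zeta_p$, the variable $S(\log p)$ is $O_p(1)$. By (C.2) and Lemma 3,

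$$\min_pV_p\le-(1-2\epsilon)(2\lambda/3)^{1/2}$$

with probability tending to one. Then (C.6) gives $\min_KD_K/\lambda\le-4/3+O(\epsilon)+o_p(1)$. Since $\epsilon$ is arbitrary, (C.7) implies $D_{K^*}/\lambda\to-4/3$ and $y_{K^*}\to2/\sqrt3$ in probability. These are the two claims. □

**Proof of Theorem 5.** Conditional on the permutations, the folds are nonrandom, so Lemma 1 and (B.1) still apply. In Lemma 2, the fold sums for different $K$ are independent given the data, so the limits $Q_K$ are independent. The bound (B.4) uses only their marginal laws.

Let $\varsigma^2=2\|A\|_F^2$ and $W_K=K^{1/2}D_K/\varsigma$. The variable $(K-1)\Gamma_K$ is a sum of $K-1$ independent copies of $\zeta^\top A_K\zeta$, with $\zeta\sim N(0,\mathbf I)$. Hence $W_K$ converges in distribution to $N(0,1)$. Independence then gives $\inf_KD_K<0$ almost surely. Ties are null because at most one $A_K$ vanishes. The rest of the proof of Theorem 2 is unchanged.

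For the tail, let $\tau_y=\varsigma yk^{-1/4}$ for $y>0$, and put

$$m_1=\min_{K\le k}D_K,\qquad m_2=\inf_{K>k}D_K .$$

These two variables are independent. Assumption 4 and the normal limit give $\inf_K\mathrm P(W_K>0)>0$. Together with (B.3), this shows that $-\log\mathrm P(W_K>-x)\le c'e^{-cx}$ for all $K$ and $x\ge0$. Dominated convergence, with $u=K/\sqrt k$, gives

$$k^{-1/2}\log\mathrm P(m_1>-\tau_y)\to\int_0^\infty\log\Phi(y\sqrt u)\,du=-\iota/y^2 .\tag{C.8}$$

If $x\to\infty$ and $x=o(K^{1/2})$, the cumulant generating function of $W_K$ at $sx$ is $(s^2/2+o(1))x^2$ for each fixed $s$. The Gärtner–Ellis theorem gives $\log\mathrm P(W_K\le-x)\sim-x^2/2$. Thus, uniformly in $K>k$,

$$\mathrm P(D_K\le-\tau_y)=\exp\{-(1+o(1))y^2K/(2\sqrt k)\}.$$

Taking $K=k+1$ for a lower bound and summing over $K>k$ for an upper bound, we obtain

$$k^{-1/2}\log\mathrm P(m_2\le-\tau_y)\to-y^2/2 .\tag{C.9}$$

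The event $\{K^\dagger>k\}$ contains $\{m_1>-\tau_y,\ m_2\le-\tau_y\}$ for every $y$. For any grid $0<y_0<\dots<y_J$, it is contained in

$$\{m_1>-\tau_{y_0}\}\cup\{m_2\le-\tau_{y_J}\}\cup\bigcup_{j<J}\{m_1>-\tau_{y_{j+1}},\ m_2\le-\tau_{y_j}\}.$$

Apply (C.8) and (C.9), and then refine and widen the grid. The resulting rate is $\min_{y>0}(y^2/2+\iota/y^2)=(2\iota)^{1/2}$. □
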